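\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmstar}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathfrak{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Joinings and symmetries of Hua--Pickrell measures]{Joinings of virtual unitary matrices and the symmetries of Hua--Pickrell measures}
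\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The group $G=U(\infty)\times U(\infty)$ acts on the space $\UU$ of virtual unitary matrices, which is the space of infinite Hermitian matrices up to a null set. We classify the ergodic $G$-invariant probability measures on $\UU^k$ for every $k$. These are the ergodic self-joinings of the Hua--Pickrell measure $m^{(0)}$. Each is a product over the blocks of a partition of the coordinates, and each factor is determined by limits of traces of words. For $k=2$ the non-product joinings are indexed by a multiplicative analogue of the Pickrell set, and the two spectra are either translates of each other or form an explicit determinantal process. For all complex $s,s'$, including those for which the measures are infinite, we also determine the bounded positivity preserving $G$-intertwiners from $L^2(m^{(s)})$ to $L^2(m^{(s')})$. Consequently the Hua--Pickrell actions are pairwise non-isomorphic, the centralizer of each is a one-parameter flow, and the action with $s=0$ has no non-trivial factor.
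\end{abstract}

\maketitle

\section{Introduction: main objects and results}

\subsection{Main objects}
The Hua--Pickrell measures $m^{(s)}$ are invariant under conjugation by $U(\infty)$. Their ergodic decomposition under this group was studied by Borodin and Olshanski \cite{BO1} and completed, for real $s$, by Qiu \cite{Qiu}. Their role in harmonic analysis comes from a larger group $G$, under which they are quasi-invariant. We determine the symmetries, deterministic or random, that commute with this larger group.

\subsubsection{Virtual unitary matrices}
We refer to \cite{Ner1} and \cite[\S\S3--5]{Ol2} for the facts recalled here. Write $U\in U(N)$ in block form, with $\zeta=U_{NN}$, and set
\[
U=\begin{bmatrix}A&B\\ C&\zeta\end{bmatrix},\qquad p_N(U)=A-\frac{BC}{1+\zeta}\in U(N-1),
\]
with $p_N(U)=A$ if $\zeta=-1$. A \emph{virtual unitary matrix} is a sequence $x=(x_N)$ with $x_N\in U(N)$ and $p_N(x_N)=x_{N-1}$. The group $G=U(\infty)\times U(\infty)$ acts on the space $\UU$ of these sequences by $(a^{-1}xb)_N=a^{-1}x_Nb$ for large $N$.

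The Cayley transform $x_N=(i-X_N)(i+X_N)^{-1}$ of the corners of an infinite Hermitian matrix $X$ is a virtual unitary matrix. So $m^{(s)}$, $s\in\C$, becomes a $G$-quasi-invariant measure on $\UU$. For large $N$ its projection to $U(N)$ has density
\[
w_N(U)=\mathrm{const}\cdot\big|\det\big((1+U)^{\bar s}\big)\big|^2
\]
with respect to the Haar measure. It is finite exactly when $\Re s>-\frac12$. The measure $m=m^{(0)}$ is the only $G$-invariant probability measure on $\UU$.

\subsubsection{The asymptotic spectrum}
The ergodic probability measures for conjugation are indexed by the Pickrell parameters $(\alpha^+,\alpha^-,\gamma_1,\gamma_2)$, see \cite{Pic,OV}. Let $\theta_j\in(0,2\pi)$ be the eigenangles of $x_N$. By \cite{BO1}, for $m$-almost every $x$ the configuration $\Y_N(x)=\{N(\theta_j-\pi)\}$ converges to
\[
\Y(x)=\{-2/\alpha_i^+\}\cup\{2/\alpha_i^-\},
\]
and $\Y$ is the sine process of density $1/2\pi$. By \cite{BO1,Qiu}, $\gamma_2$ vanishes and $\gamma_1$ is a principal value sum over the configuration. The conjugation invariant functions on $(\UU,m)$ are therefore exactly the functions of the sine process.

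The sine process is preserved by translations and by Dyson's Brownian motion. Neither is visible in the definition of $\UU$. It is natural to ask whether they come from symmetries of the whole matrix, and whether there are other such symmetries.

\subsubsection{Joinings and positive intertwiners}
A $G$-invariant probability measure on $\UU^k$ has all its marginals equal to $m$. We call it a \emph{joining}. For $k=2$, joinings correspond to Markov operators on $L^2(m)$ commuting with $G$.

For general $s$ we use the unitary Koopman representation of $G$ in $L^2(m^{(s)})$. We write $T(g)$ and $S(g)$ for the operators of $x\mapsto xg$ and $x\mapsto g^{-1}xg$. A \emph{positive intertwiner} is a bounded $G$-equivariant operator $L^2(m^{(s)})\to L^2(m^{(s')})$ that sends non-negative functions to non-negative functions. We denote by $\Pi_0$ the projection onto the constants if $s=0$, and the zero operator if $s\neq0$.

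\subsubsection{The trace parameters}
For $g\in U(\infty)$ put $\Theta(g)=\tr(g-1)$. The Hilbert--Schmidt norm satisfies $\|g-1\|_2^2=-2\Re\Theta(g)$, and
\[
\Theta(gh)=\Theta(g)+\Theta(h)+\tr\big((g-1)(h-1)\big).
\]
Hence $d(g,h)=|\Theta(g^{-1}h)|^{1/2}$ is a bi-invariant metric.

To a tuple $\bg=(g_1,\dots,g_k)\in U(\infty)^k$ we attach the family of numbers $\Theta(w)$, where $w$ runs over the words in the matrices $g_i^{-1}g_j$. Let $\Xi_k$ be the closure of the set of these families under pointwise convergence. We regard tuples as points of $\Xi_k$, and write $\Xi_B$ when the index set is $B$. The diameter $\max d(g_i,g_j)$ extends to a proper function on $\Xi_k$, so $\Xi_k$ is locally compact.

A point $\theta=(\xi_B)$ of the space $\widehat\Xi_k$ consists of a partition of $\{1,\dots,k\}$ and a point $\xi_B\in\Xi_B$ for each block $B$. For every subset $I$ of indices, $\theta$ gives a point of $\Xi_I\cup\{\infty\}$: the restriction of $\xi_B$ if $I$ lies in a block $B$, and $\infty$ otherwise. We give $\widehat\Xi_k$ the topology induced by these maps. It is compact and metrizable, by the triangle inequality, and tuples are dense in it. Thus $\bg_N\to\theta$ means that the traces converge within each block, and that the distances between different blocks tend to infinity.

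The space $\Xi=\Xi_2$ is explicit. Its points are the triples $\xi=((u_l),\gamma_1,\gamma_2)$, where $(u_l)$ is a multiset in $\T\setminus\{1\}$ with $\sum|u_l-1|^2<\infty$, $\gamma_1\in\R$ and $\gamma_2\ge0$. The value of $\xi$ on the word $(g_1^{-1}g_2)^j$ is
\[
\xi(j)=i\gamma_1j-\tfrac12\gamma_2j^2+\sum_l\big(u_l^j-1-ij\Im u_l\big).
\]
Indeed, the second differences of $-\xi(j)$ are the moments of the measure $\gamma_2\delta_1+\sum|u_l-1|^2\delta_{u_l}$. So convergence in $\Xi$ is weak convergence of this measure together with convergence of $\gamma_1$. A matrix $g$, identified with the pair $(1,g)$, is the point given by its eigenvalues, $\gamma_1=\Im\Theta(g)$ and $\gamma_2=0$. Direct sum and inversion of matrices extend to addition and complex conjugation of the functions $\xi(j)$. Finally, $\widehat\Xi_2=\Xi\cup\{\infty\}$.

\subsection{Formulation of the main results}

\subsubsection{Classification of joinings}

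\begin{thm}\label{thm-join}
Let $k\ge1$. For every $\theta=(\xi_B)\in\widehat\Xi_k$ there is a unique $G$-invariant probability measure $\lambda_\theta$ on $\UU^k$ under which $(x^1_N,\dots,x^k_N)\to\theta$ in probability. Moreover:
\begin{enumerate}
\item the blocks are independent, that is, $\lambda_\theta=\bigotimes_B\lambda_{\xi_B}$;
\item the $\lambda_\theta$ are exactly the ergodic $G$-invariant probability measures on $\UU^k$;
\item every $G$-invariant probability measure on $\UU^k$ equals $\int\lambda_\theta\,\kappa(d\theta)$ for a unique probability measure $\kappa$ on $\widehat\Xi_k$.
\end{enumerate}
\end{thm}

In particular, a joining with pairwise independent coordinates is the product measure; compare \cite{dJR}. The model for statements of this kind is Ratner's description of the joinings of horocycle flows \cite{Rat}.

\subsubsection{Finite and infinite Hua--Pickrell measures}

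\begin{thm}\label{thm-pos}
Let $s,s'\in\C$.
\begin{enumerate}
\item If $s\ne s'$, the only positive intertwiner from $L^2(m^{(s)})$ to $L^2(m^{(s')})$ is zero.
\item If $g_N\to\xi\in\Xi$, then $T(1_N\oplus g_N)$ converges weakly on $L^2(m^{(s)})$ to an operator $\A(\xi)$. One has $\A(\xi+\xi')=\A(\xi)\A(\xi')$ and $\A(\xi)^*=\A(\bar\xi)$.
\item The positive intertwiners of $L^2(m^{(s)})$ with itself are exactly the operators $\int\A(\xi)\kappa(d\xi)$. Here $\kappa$ is a finite positive measure on $\Xi$ if $s\ne0$, and on $\Xi\cup\{\infty\}$, with $\A(\infty)=\Pi_0$, if $s=0$. The measure $\kappa$ is unique.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor-main}
All maps and $\sigma$-algebras below are taken modulo null sets.
\begin{enumerate}
\item The non-singular $G$-spaces $(\UU,m^{(s)})$, $s\in\C$, are pairwise non-isomorphic.
\item For every $s\in\C$, the non-singular automorphisms of $(\UU,m^{(s)})$ commuting with $G$ form a group $(\tau_t)_{t\in\R}$ isomorphic to $\R$. The Koopman operator of $\tau_t$ is the strong limit of $T(e^{it/N}1_N)$.
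\item A $G$-invariant sub-$\sigma$-algebra of $(\UU,m)$ is either trivial or the whole $\sigma$-algebra.
\item Every measurable $G$-equivariant map $(\UU^k,m^{\otimes k})\to\UU$ has the form $(x^1,\dots,x^k)\mapsto\tau_tx^i$ for some $i$ and $t$.
\end{enumerate}
\end{cor}

By (4), the equivariant operation $xy^{-1}z$ of $U(N)$ has no measurable counterpart on $\UU$. This makes precise the observation in \cite{BO2} and \cite[Remark 3.12]{MNN} that $\UU$ has no natural group structure.

Part of Theorem \ref{thm-pos}(1) was known. The Koopman representation is Olshanski's $T_{z,w}$ with $\{z,w\}=\{s/2,\bar s/2\}$. Gorin's disjointness theorem \cite{Gor} therefore covers the case $\Re s,\Re s'>-\frac12$, $s,s'\notin2\Z$, $s'\ne s,\bar s$. No spectral argument can separate $s$ from $\bar s$, because these two representations are unitarily equivalent \cite{Ol2}.

The work closest to Theorems \ref{thm-join} and \ref{thm-pos}(3) is Neretin's study of closures of group actions in semigroups of polymorphisms, for conjugation on Hermitian matrices \cite{Ner2} and for virtual permutations \cite{Ner3}. It concerns limits of the group elements, whereas we ask for everything that commutes with them.

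\subsubsection{The action on the sine process}
Let $s=0$. By Qiu's theorem, each $\A(\xi)$ restricts to a Markov operator on functions of the sine process. To identify it, put
\[
E_\xi(p)=e^{-i\gamma_1(p-\frac12)+\frac12\gamma_2(p^2-\frac14)}\prod_l\Big(1-(p-\tfrac12)(u_l-1)\Big)e^{i(p-\frac12)\Im u_l}.
\]

\begin{thm}\label{thm-kernel}
Let $\xi\in\Xi$ and let $(x,x')$ have law $\lambda_\xi$. If $\xi=(\varnothing,t,0)$, then $x'=\tau_tx$ and $\Y(x')=\Y(x)+t$. Otherwise $(\Y(x),\Y(x'))$ is a determinantal process on $\{1,2\}\times\R$ with kernel
\begin{align*}
K(1,y;1,y')=K(2,y;2,y')&=\frac1{2\pi}\int_{|p|<1/2}e^{ip(y-y')}\,dp,\\
K(2,y;1,y')&=\frac1{2\pi}\int_{|p|<1/2}e^{ip(y-y')}E_\xi(p)\,dp,\\
K(1,y;2,y')&=-\frac1{2\pi}\int_{|p|>1/2}e^{ip(y-y')}\frac{dp}{E_\xi(p)},
\end{align*}
the last integral being a Fourier transform in $L^2(\R)$.
\end{thm}

Thus $\gamma_1$ and $\gamma_2$, which carry no independent information in the decomposition under conjugation, reappear as free parameters of the joinings. The parameter $\gamma_1$ is a translation. The parameter $\gamma_2$ gives the two-time kernel of Dyson's model \cite{Spo}, and a single $u_l$ gives that of the bead process \cite{Bou}. Kernels of this type are not new: Smolyarenko and Simons \cite{SS} found them for a Hermitian random matrix with a fixed perturbation. What Theorem \ref{thm-join} adds is that no other ergodic equivariant coupling exists.

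We start from Vershik's ergodic method, as in \cite{OV}, and use Olshanski's asymptotic operators \cite{Ol1}. The main difficulty is to show that divergent traces force independence. For two matrices this rests on an approximate conservation law for $p_N$, Lemma \ref{lem-step}(3). For more matrices we also use analytic vectors and the spectral type of the matrix entries.

Throughout, a sequence indexed by $N$ may be defined along a subsequence only, and $N$ is large in terms of $s$ and $s'$. For random variables, $O(\cdot)$ is meant in $L^p$ for every fixed $p<\infty$.

\section{Positive intertwiners}

\subsection{Reduction to compact groups}
The formula $\iota_Nf(x)=f(x_N)w_N(x_N)^{-1/2}$ defines a positive $U(N)\times U(N)$-equivariant isometry from $L^2(U(N))$ to $L^2(m^{(s)})$. The images increase and have dense union.

Under the Haar measure, $\zeta=U_{NN}$ is independent of $p_N(U)$ and has density $\frac{N-1}{\pi}(1-|\zeta|^2)^{N-2}$ in the unit disc. In particular $\zeta=O(N^{-1/2})$ and $(1+\zeta)^{-1}=O(1)$. The identity
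\begin{equation}\label{eq-det}
\det(1+U)=(1+\zeta)\det(1+p_N(U))
\end{equation}
gives $\iota_{N-1}f=\iota_N\big(h_{s,N}(\zeta)\,f\circ p_N\big)$, where $h_{s,N}(\zeta)$ is proportional to $|(1+\zeta)^{\bar s}|$. We have
\begin{equation}\label{eq-h}
\E\,h_{s,N}(\zeta)^2=1,\qquad h_{s,N}(\zeta)=1+\Re(\bar s\zeta)+O(N^{-1}).
\end{equation}

Let $J$ be a positive intertwiner, and write $\iota'_N$ for the isometry attached to $s'$. The operator $(\iota'_N)^*J\iota_N$ is positive and bi-invariant. So there is a central measure $\kappa_N$ on $U(N)$ such that
\[
\la J\iota_Nf,\iota'_Nf'\ra=\iint f(Ug)\overline{f'(U)}\,dU\,\kappa_N(dg).
\]
We call the $\kappa_N$ the \emph{kernels} of $J$. The mass of $\kappa_N$ is the norm of $(\iota'_N)^*J\iota_N$, so it increases to $\|J\|$. If $s=s'$, then
\begin{equation}\label{eq-JN}
\la Jf,f'\ra=\int\la T(g)f,f'\ra\,\kappa_N(dg)\qquad\text{for }f,f'\in\iota_NL^2(U(N)).
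\end{equation}
For all $s,s'$, consecutive kernels are related by
\begin{equation}\label{eq-link}
\int\Phi\,d\kappa_{N-1}=\iint\Phi\big(p_N(U)^{-1}p_N(Ug)\big)\,h_{s',N}(U_{NN})\,h_{s,N}((Ug)_{NN})\,dU\,\kappa_N(dg).
\end{equation}

The next lemma describes this step. We state it for $k$ matrices, in view of Section \ref{sec-join}. A \emph{test function} on $\Xi_k$ is a smooth function of finitely many traces that vanishes when the diameter is large. Put
\[
Y_N(g)=\frac1{1-\Theta(g)}-\frac1N,\qquad g\in U(N).
\]

\begin{lem}\label{lem-step}
Fix $W_1=1,W_2,\dots,W_k\in U(N)$. Let $U,c$ be independent Haar matrices in $U(N)$, and put
\begin{gather*}
U_i=UcW_ic^{-1},\qquad U_i'=p_N(U_i),\\
\zeta_i=(U_i)_{NN},\qquad\varpi=h_{s',N}(\zeta_1)h_{s,N}(\zeta_2).
\end{gather*}
The following hold uniformly in the $W_i$.
\begin{enumerate}
\item $\E\varpi\le1$ and $\E\varpi=1-\|\bar s'-\bar sW_2\|_2^2/(4N^2)+O(N^{-3/2})$.
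\item If $s=s'$ and $\Phi$ is a test function, then
\[
\E[\varpi\,\Phi(U_1',\dots,U_k')]=\Phi(W_1,\dots,W_k)+O(N^{-3/2}).
\]
\item With $W'=(U_1')^{-1}U_2'$,
\[
\E\big[\varpi\,|Y_{N-1}(W')|^2\big]\le(1+CN^{-3/2})|Y_N(W_2)|^2+CN^{-7/2}.
\]
\end{enumerate}
\end{lem}

The proof is given in \S\ref{sec-step}. Iterating \eqref{eq-link}, we get for $n\le N$
\begin{align}
\Big|\int\Phi\,d\kappa_n-\int\Phi\,d\kappa_N\Big|&\le C_\Phi\|J\|n^{-1/2}\qquad(s=s'),\label{eq-cons}\\
\int|Y_n|^2d\kappa_n&\le C\int|Y_N|^2d\kappa_N+C\|J\|n^{-5/2}.\label{eq-Y}
\end{align}
These two bounds only require $J$ to intertwine $U(N)\times U(N)$. Since $nY_n(g)=(1+\frac1n-\frac1n\tr g)^{-1}-1$, we also have
\begin{equation}\label{eq-trzero}
\int|Y_n|^2d\kappa_n=O(n^{-5/2})\quad\Longrightarrow\quad\frac{\tr g}n\to0\ \text{ in $\kappa_n$-measure}.
\end{equation}

\subsection{Asymptotic operators}
Let $U_{>n}\subset U(\infty)$ be the subgroup fixing the basis vectors $e_1,\dots,e_n$. Consider any continuous unitary representation of $G$, with $T$ and $S$ defined as before. A vector has \emph{level} $n$ if it is fixed by $S(U_{>n})$. In this subsection we assume that vectors of finite level are dense. This holds for $L^2(m^{(s)})$ and for the $L^2$ space of any joining, because functions of $x_n$ have level $n$.

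Let $\V$ be the set of functions
\[
\varphi(u)=e^{\gamma^+(u-1)+\gamma^-(u^{-1}-1)}\prod_i\frac{1+\beta_i^+(u-1)}{1-\alpha_i^+(u-1)}\cdot\frac{1+\beta_i^-(u^{-1}-1)}{1-\alpha_i^-(u^{-1}-1)}.
\]
Here the parameters are non-negative, the four sequences are decreasing and summable, and $\beta_1^++\beta_1^-\le1$. The set $\V$ is closed under products. The coefficients in $\varphi(u)=\sum\varphi_lu^l$ form a probability distribution supported on an interval of $\Z$. We denote its mean by $\mu(\varphi)$ and its variance by $V(\varphi)$.

\begin{thmstar}[Edrei, Voiculescu; see {\cite[\S1, \S9]{Ol2}}]
The continuous positive definite class functions on $U(\infty)$ are exactly the functions $\int_\V\det\varphi(g)\,P(d\varphi)$, with $P$ a finite positive measure. The measure $P$ is unique.
\end{thmstar}

If $f,f'$ have level $n$ and $g\in U_{>n}$, then $\la T(g)f,f'\ra$ depends only on the conjugacy class of $g$. Hence the weak limit $\A(g)=\lim_NT(1_N\oplus g)$ exists and commutes with $G$. It satisfies
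\begin{equation}\label{eq-TA}
\la T(g)f,f'\ra=\la\A(g)f,f'\ra\qquad(g\in U_{>n};\ f,f'\text{ of level }n).
\end{equation}
Sending one summand to infinity first gives $\A(g\oplus g')=\A(g)\A(g')$.

The theorem and polarization yield a positive operator valued measure $\PP$ with $\A(g)=\int\det\varphi(g)\,\PP(d\varphi)$. Applying uniqueness to the product formula, in $g$ and then in $g'$, shows that $\PP$ is projection valued. Every intertwiner of representations intertwines the measures $\PP$. We call $\la\PP(\cdot)f,f\ra$ the \emph{spectral measure} of $f$.

As $u\to1$, we have $(\log\varphi(u)-i\mu\Im u)/|u-1|^2\to-V/2$. So $\det\varphi(g)$ extends continuously to $\Xi$, as
\[
\varphi[\xi]=e^{i\mu\gamma_1-V\gamma_2/2}\prod_l\varphi(u_l)e^{-i\mu\Im u_l}.
\]
Then $\A(\xi)=\int\varphi[\xi]\,\PP(d\varphi)$ is a strongly continuous extension of $\A$. Together with \eqref{eq-TA}, this proves Theorem \ref{thm-pos}(2).

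Let $\Pi$ be the spectral projection of the set of monomials $u^l$, $l\in\Z$, and put
\[
\Psi_r=\int\Big(1-\sum_l\varphi_l\varphi_{l+1}\Big)^{r/2}\PP(d\varphi).
\]
Both $\Psi_r$ and $\A((\varnothing,0,r))$ converge strongly to $\Pi$ as $r\to\infty$.

\begin{lem}\label{lem-cont}
Let $g_N\in U(\infty)$.
\begin{enumerate}
\item If $g_Ne_j\to e_j$ for every $j$, then $S(g_N)\to1$ strongly and $T(g_N)-\A(g_N)\to0$ weakly.
\item If $\Theta(g_N)\to0$, then $T(g_N)\to1$ strongly.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f,f'$ have level $n$. Suppose first that $\rank(b_N-1)\le2n$ and $\|b_N-1\|\to0$. Each $b_N$ is conjugate under $U_{>n}$ to an element of $U(3n)$. Hence $T(b_N)f\to f$ and $S(b_N)f\to f$.

In the situation of (1), we can choose such $b_N$ with $b_Ne_j=g_Ne_j$ for $j\le n$. Then
\begin{equation}\label{eq-factor}
g_N=b_Ng_N',\qquad g_N'\in U_{>n}.
\end{equation}
So $S(g_N)f=S(b_N)f\to f$, and $\la T(g_N)f,f'\ra=\la\A(g'_N)f,f'\ra+o(1)$. The same argument applied to $1_n\oplus g_N$ gives $\la\A(g_N)f,f'\ra=\la\A(g'_N)f,f'\ra+o(1)$. This proves (1).

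In (2), assertion (1) applies and $\A(g_N)\to1$. Finally, unitary operators converging weakly to $1$ converge strongly.
\end{proof}

\begin{lem}\label{lem-swap}
Let $g_N\in U(N)$ satisfy $\tr g_N/N\to0$. Let $Q_N\ge0$ be $N\times N$ matrices with bounded traces, and fix $r$. Then there are involutions $c_N\in U(\infty)$ with $\rank(c_N-1)=r$ such that
\[
c_Ne_j\to e_j\ \text{ for every }j,\qquad\tr\big((c_N-1)Q_N(c_N-1)\big)\to0,
\]
and, for all $f,f'$ of level $N$,
\[
|\la T(c_Ng_Nc_N)f,f'\ra|\le\|f\|\,\|\Psi_rf'\|.
\]
\end{lem}

\begin{proof}
For large $N$, at least $N/4$ eigenvalues of $g_N$ satisfy $|u-1|\ge1$. Among the corresponding orthonormal eigenvectors we can choose $v_1,\dots,v_r$ with
\[
v_i^*\big(Q_N+\diag(2^{-j})\big)v_i=O(1/N).
\]
Let $c_N$ exchange $v_i$ and $e_{N+i}$ for $i\le r$. The two limits follow.

We have $c_Ng_Nc_N=g'\oplus D$, with $g'\in U(N)$ and $D$ the diagonal matrix of the chosen eigenvalues. By \eqref{eq-TA}, the matrix coefficient equals $\la\A(D)T(g')f,f'\ra$. For $|u|=1$,
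\[
1-|\varphi(u)|^2=\sum_{l,l'}\varphi_l\varphi_{l'}\big(1-\Re u^{l-l'}\big)\ge|u-1|^2\sum_l\varphi_l\varphi_{l+1}.
\]
Hence $\|\A(D)^*f'\|\le\|\Psi_rf'\|$.
\end{proof}

\subsection{Limits of class averages}
We return to $L^2(m^{(s)})$. For $g\in U(N)$ put
\[
\overline T_N(g)=\int_{U(N)}T(cgc^{-1})\,dc.
\]
This positive contraction commutes with $U(N)\times U(N)$. Its $N$-th kernel is the uniform measure on the conjugacy class of $g$.

\begin{prop}\label{prop-class}
For every $s\in\C$ we have $\Pi=\Pi_0$. If $g_N\in U(N)$ and $g_N\to\xi\in\Xi\cup\{\infty\}$, then $\overline T_N(g_N)\to\A(\xi)$ weakly, where $\A(\infty)=\Pi_0$.
\end{prop}

\begin{proof}
\emph{Step 1: finite $\xi$.} For a Haar matrix $c$,
\[
\E\|(cg_Nc^{-1}-1)e_j\|^2=\|g_N-1\|_2^2/N\to0.
\]
Apply Lemma \ref{lem-cont}(1) along almost surely convergent subsequences, and then dominated convergence.

\emph{Step 2: limits at infinity.} Let $J$ be a weak limit of $\overline T_N(g_N)$, where $g_N\to\infty$. It is a positive intertwiner of norm at most $1$, and its kernels $\kappa_n$ are the weak limits of those of $\overline T_N(g_N)$. Since $Y_N(g_N)\to0$, \eqref{eq-Y} and \eqref{eq-trzero} show that $\tr g/n\to0$ in $\kappa_n$-measure.

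Let $f,f'$ lie in the image of some $\iota_n$. By \eqref{eq-JN}, there are $\tilde g_N\in U(N)$ with $\tr\tilde g_N/N\to0$ and
\[
|\la Jf,f'\ra|\le\limsup_N|\la T(\tilde g_N)f,f'\ra|.
\]
Take $c_N$ from Lemma \ref{lem-swap}, with $Q_N=0$. Since $S(c_N)\to1$ strongly, the right side is at most $\|f\|\|\Psi_rf'\|$. Letting $r\to\infty$ and using density, we get $J=\Pi J$.

\emph{Step 3: $\Pi=\Pi_0$.} We have $\A((\varnothing,0,r))\to\Pi$. By Step 1 and a diagonal argument, $\Pi$ is one of the operators considered in Step 2. Let $\kappa_N$ be its kernels. They are central and $\tr g/N\to0$ in $\kappa_N$-measure, so each fixed entry of $g$ tends to $0$ in $\kappa_N$-measure.

Let $f$ be a unit vector in the range of $\PP(\{u^l\})$. By \eqref{eq-JN} and approximation,
\[
\int\la T(g)f,f\ra\,\kappa_N(dg)\to\la\Pi f,f\ra=1,
\]
and the masses are at most $1$. We can therefore choose $\tilde g_N$ such that $T(\tilde g_N)f\to f$ and all fixed entries of $\tilde g_N$ tend to $0$.

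For $a\in U(\infty)$ we then have $\tilde g_N^{-1}a\tilde g_Ne_j\to e_j$. Lemma \ref{lem-cont}(1) gives
\[
\la T(a)f,f\ra=\lim_N\la T(\tilde g_N^{-1}a\tilde g_N)f,f\ra=\la\A(a)f,f\ra=(\det a)^l.
\]
So $T(a)f=(\det a)^lf$. Consequently $\iota_N^*f=t_N\det^l$ for constants $t_N$ with $|t_N|\to1$.

By \eqref{eq-det}, $\det U/\det p_N(U)=(1+\zeta)/(1+\bar\zeta)$. Hence $t_{N-1}=t_N\,\E X$, where
\[
X=h_{s,N}(\zeta)\Big(\frac{1+\zeta}{1+\bar\zeta}\Big)^l=1+\Re(\bar s\zeta)+2il\,\Im\zeta+O(N^{-1}).
\]
Since $\E|X|^2=1$,
\[
|\E X|^2=1-\operatorname{Var}X=1-\frac{|s|^2+4l^2}{2N}+O(N^{-3/2}).
\]
This is compatible with $|t_N|\to1$ only if $s=l=0$, and then $f$ is constant. Thus $\Pi=\Pi_0$.

It follows that the operator $J$ of Step 2 vanishes if $s\ne0$. If $s=0$, then $J=\Pi_0J$ and $J^*1=1$, so $J=\Pi_0$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm-pos}(1)]
Suppose that $J\ne0$. The masses of its kernels converge to $\|J\|$. By \eqref{eq-link} and Lemma \ref{lem-step}(1),
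\[
\sum_N\frac1{N^2}\int\|\bar s'-\bar sg\|_2^2\,\kappa_N(dg)<\infty.
\]
So along a subsequence, $\|\bar s'-\bar sg\|_2^2/N\to0$ in $\kappa_N$-measure. This forces $|s|=|s'|\ne0$ and $\tr g/N\to\bar s'/\bar s$ along the subsequence.

As $\bar s'/\bar s\ne1$, we get $\int|Y_N|^2d\kappa_N\to0$ along the same subsequence. Now \eqref{eq-Y} and \eqref{eq-trzero} give $\tr g/n\to0$ in $\kappa_n$-measure. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-pos}(3)]
Each $\A(\xi)$ is a weak limit of positive operators, so the stated integrals are positive intertwiners.

By Proposition \ref{prop-class} and a diagonal argument, $\A$ is weakly continuous on the compact space $\Xi\cup\{\infty\}$. The same proposition then gives, for all $f,f'$,
\[
\sup_{g\in U(N)}\big|\la(\overline T_N(g)-\A(g))f,f'\ra\big|\to0.
\]
Let $J$ be a positive intertwiner. By \eqref{eq-JN}, it is the weak limit of $\int\overline T_N(g)\kappa_N(dg)$. So $J=\int\A\,d\kappa$ for any limit point $\kappa$ of the images of $\kappa_N$ in $\Xi\cup\{\infty\}$. If $s\ne0$, the atom at $\infty$ can be discarded.

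For uniqueness, apply \eqref{eq-cons} to $\overline T_N(g_N)$ and let $g_N\to\xi$. The integral of a test function $\Phi$ against the $n$-th kernel of $\A(\xi)$ is then $\Phi(\xi)+O(n^{-1/2})$, uniformly in $\xi$, where $\Phi(\infty)=0$. So $J=\int\A\,d\kappa$ implies $\int\Phi\,d\kappa=\lim\int\Phi\,d\kappa_n$. This determines $\kappa$ on $\Xi$. When $s=0$, the total mass of $\kappa$ is $\la J1,1\ra$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-main}(1)--(3)]
The Koopman operator of an isomorphism is a positive unitary intertwiner. This gives (1).

Suppose that $J=\int\A\,d\kappa$ is an isometry. By uniqueness, the image of $\kappa\otimes\kappa$ under $(\xi,\xi')\mapsto\bar\xi+\xi'$ is $\delta_0$. So $\kappa$ is the unit mass at a point $(\varnothing,t,0)$.

Conversely, the operators $\A((\varnothing,t,0))=\int e^{it\mu(\varphi)}\PP(d\varphi)$ are pairwise distinct and form a group of positive unitaries. A positive unitary with positive inverse is a lattice isomorphism of $L^2$. It is therefore the Koopman operator of a non-singular automorphism, which we call $\tau_t$. The matrix $e^{it/N}1_N$ is central in $U(N)$ and tends to $(\varnothing,t,0)$. Proposition \ref{prop-class} gives weak convergence of the corresponding unitaries, hence strong convergence. This proves (2).

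The conditional expectation onto an invariant $\sigma$-algebra of $(\UU,m)$ corresponds to an idempotent probability measure $\kappa$ on the semigroup $\Xi\cup\{\infty\}$. Then $\kappa(\Xi)\in\{0,1\}$. If $\kappa(\Xi)=0$, the $\sigma$-algebra is trivial. If $\kappa(\Xi)=1$, the image of $\kappa$ under the additive map $\xi\mapsto\xi(1)\in\C$ is idempotent, so it is $\delta_0$. Hence $\kappa=\delta_0$, and the conditional expectation is the identity.
\end{proof}

\subsection{Proof of Lemma \ref{lem-step}}\label{sec-step}
We conjugate all matrices by $c^{-1}$. The vectors $e=c^{-1}e_N$ and $v=c^{-1}U^*e_N$ are independent and uniform on the unit sphere. Put
\[
v_i=W_i^*v,\qquad\Delta_{ij}=W_i^{-1}W_j-1,
\]
so that $\zeta_i=v_i^*e$. Writing $e$ and $v$ as normalized Gaussian vectors gives, for a deterministic matrix $M$,
\begin{equation}\label{eq-forms}
\begin{gathered}
\E\,v^*Me=0,\qquad\E|v^*Me|^2=\frac{\|M\|_2^2}{N^2},\qquad\E\,e^*Me=\frac{\tr M}N,\\
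v^*Me=O\Big(\frac{\|M\|_2}N\Big),\qquad e^*Me-\frac{\tr M}N=O\Big(\frac{\|M\|_2}N\Big).
\end{gathered}
\end{equation}
The same holds with $e$ and $v$ exchanged.

\subsubsection{The weight}
By \eqref{eq-h},
\[
\E\varpi=1-\tfrac12\E\big(h_{s',N}(\zeta_1)-h_{s,N}(\zeta_2)\big)^2.
\]
The difference inside the square is $\Re\big(v^*(\bar s'-\bar sW_2)e\big)+O(N^{-1})$. The law of $v^*Me$ is rotation invariant, so (1) follows from \eqref{eq-forms}.

\subsubsection{An exact formula}
Put
\[
Z_i=1-\frac{e(v_i+e)^*}{1+\zeta_i}.
\]
In the original coordinates, $Z_i$ annihilates $e_N$. For $y\in\C^{N-1}$ one has $Z_iy=(y,-t)$ and $U_iZ_iy=(U_i'y,t)$, with the same scalar $t$. Taking inner products, we find that $Z_i^*\Delta_{ij}Z_j$ is the matrix $\big((U_i')^{-1}U_j'-1\big)\oplus0$, conjugated by $c^{-1}$.

So the projection replaces the trace of a monomial $\Delta_{i_1j_1}\cdots\Delta_{i_lj_l}$ by
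\begin{equation}\label{eq-word}
\tr\big(\Delta_{i_1j_1}Z_{j_1}Z_{i_2}^*\Delta_{i_2j_2}\cdots\Delta_{i_lj_l}Z_{j_l}Z_{i_1}^*\big).
\end{equation}
Direct multiplication gives
\begin{equation}\label{eq-ZZ}
Z_jZ_i^*=1-\frac{ev_j^*}{1+\zeta_j}-\frac{v_ie^*}{1+\bar\zeta_i}+\frac{(v_j^*v_i-1)\,ee^*}{(1+\zeta_j)(1+\bar\zeta_i)}.
\end{equation}
Also, $U_i'\oplus(-1)$ differs from $U_i$ by a matrix of rank one. So the projection changes each $\Theta(U_i^{-1}U_j)$ by at most $4$.

\subsubsection{Proof of (2)}
By the last remark, we may assume that the diameter of $(W_i)$ is bounded, since otherwise both values of $\Phi$ vanish. Each $\Theta(w)$ is a linear combination of traces of non-constant monomials in the $\Delta_{ij}$.

Insert \eqref{eq-ZZ} in \eqref{eq-word}. Every term other than the original trace is, up to denominators, a product of forms $y^*My'$ with $y,y'\in\{e,v\}$. Each $M$ is a product of matrices $W_i^{\pm1}$ and at least one $\Delta_{ij}$. So $\|M\|_2$ and $|\tr M|$ are bounded, and each form is $O(N^{-1})$. In the terms containing only one form, that form is $v^*Me$ or $e^*Mv$, and has mean zero.

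The denominators and $\varpi$ are $1+O(N^{-1/2})$. Hence the increment $\delta$ of each trace satisfies $\delta=O(N^{-1})$ and $\E[\varpi\delta]=O(N^{-3/2})$. By (1), $\E\varpi=1+O(N^{-3/2})$. Taylor's formula now gives (2).

\subsubsection{Proof of (3)}
Write $\Theta=\Theta(W_2)$, $\Delta=\Delta_{12}$ and $\delta=\Theta(W')-\Theta$. Put $b=(1-\Theta)^{-1}$ and $b'=(1-\Theta-\delta)^{-1}$. Then
\[
|b|^{-2}=1+\|\Delta\|_2^2+|\Theta|^2,\qquad\frac1{3N}\le|b|\le1,\qquad|b'|\le5|b|.
\]
By \eqref{eq-word} and \eqref{eq-ZZ},
\[
\delta=-\frac{v^*W_2\Delta e}{1+\zeta_2}-\frac{e^*\Delta v}{1+\bar\zeta_1}+\frac{(v^*\Delta v)(e^*\Delta e)}{(1+\zeta_2)(1+\bar\zeta_1)}.
\]
Each of the three numerators is $O(|b|^{-1}N^{-1})$. Their means are $0$, $0$ and $\Theta^2/N^2$. Therefore
\[
b\delta=O(N^{-1}),\qquad\E[\varpi\delta]=\frac{\Theta^2}{N^2}+O\big(|b|^{-1}N^{-3/2}\big).
\]
The increment of $Y$ is
\[
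D=Y_{N-1}(W')-Y_N(W_2)=b^2\delta+b'(b\delta)^2-\frac1{N(N-1)}=O\big(|b|N^{-1}\big).
\]
Since $b^2\Theta^2=(b-1)^2=1+O(|b|)$, the terms $N^{-2}$ cancel in the mean, and $\E[\varpi D]=O(|b|N^{-3/2})$. With $Y=Y_N(W_2)$, we obtain
\[
\E\big[\varpi|Y+D|^2\big]\le|Y|^2+C|Y||b|N^{-3/2}+C|b|^2N^{-2}.
\]
It remains to use $|b|\le|Y|+1/N$. \qed

\section{Joinings of arbitrary order}\label{sec-join}

From now on $s=0$. We say that couplings of $k$ copies of $m$ converge if the integrals of $\prod f_i(x^i)$ converge for all bounded measurable $f_i$. The set of couplings is compact and metrizable in this topology.

\subsection{Approximation by orbital measures}
For $\bg\in U(N)^k$, let $\lambda_N[\bg]$ be the law of
\[
(xcg_1c^{-1},\dots,xcg_kc^{-1}),
\]
where $x$ has law $m$ and $c$ is an independent Haar matrix in $U(N)$. This coupling is $U(N)\times U(N)$-invariant. It does not change if $\bg$ is replaced by $g_1^{-1}\bg$. Its projection to $U(N)^k$ is the invariant measure on the orbit of $\bg$.

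For $\bx\in\UU^k$, write $\bx_N=(x_N^1,\dots,x_N^k)$. Every joining $\lambda$ satisfies
\begin{equation}\label{eq-orb}
\lambda=\lim_{N\to\infty}\int\lambda_N[\bx_N]\,\lambda(d\bx),
\end{equation}
because the integral has the same projection to $U(N)^k$ as $\lambda$.

\begin{lem}\label{lem-recover}
Let $\bg_N\in U(N)^k$ tend to $\theta\in\widehat\Xi_k$. Every limit point of $\lambda_N[\bg_N]$ is a joining under which $\bx_n\to\theta$ in probability.
\end{lem}

\begin{proof}
Invariance is clear. Let $I$ be a set of at least two indices, and let $\Phi$ be a test function on $\Xi_I$. Iterating Lemma \ref{lem-step}(2) gives
\[
\Big|\int\Phi(\bx_n|_I)\,d\lambda_N[\bg_N]-\Phi(\bg_N|_I)\Big|\le C_\Phi n^{-1/2}.
\]
Let $N\to\infty$, and then $n\to\infty$.
\end{proof}

\begin{prop}\label{prop-orb}
If $\bg_N\in U(N)^k$ tends to $\theta=(\xi_B)$, then $\lambda_N[\bg_N]$ converges to a joining $\lambda_\theta$ that depends only on $\theta$. Moreover, $\lambda_\theta=\bigotimes_B\lambda_{\xi_B}$.
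\end{prop}

For $k=2$ this is Proposition \ref{prop-class}, and
\begin{equation}\label{eq-two}
\int f(x)f'(x')\,d\lambda_\xi=\int f\cdot\A(\xi)f'\,dm.
\end{equation}
We first deduce the classification, and then prove the proposition.

\begin{proof}[Proof of Theorem \ref{thm-join} from Proposition \ref{prop-orb}]
A diagonal argument shows that $\theta\mapsto\lambda_\theta$ is continuous. By compactness of $\widehat\Xi_k$, the distance between $\lambda_N[\bg]$ and $\lambda_\bg$ then tends to zero uniformly in $\bg\in U(N)^k$.

Let $\lambda$ be a joining. By \eqref{eq-orb}, $\lambda=\int\lambda_\theta\,\kappa(d\theta)$ for any limit point $\kappa$ of the laws of $\bx_N$ in $\widehat\Xi_k$. Conversely, in any such representation the law of $\bx_n$ converges to $\kappa$, by Lemma \ref{lem-recover}. This proves (3), and the uniqueness of $\lambda_\theta$.

The $\lambda_\theta$ are therefore exactly the extreme joinings. For an inductive limit of compact groups, extremality and ergodicity of invariant probability measures are equivalent \cite{Buf}.
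\end{proof}

\subsection{The matrix entries}

\begin{lem}\label{lem-entry}
Let $n\ge2$ and $f(x)=(x_n)_{ij}$. The function $u\mapsto T(1_n\oplus u)f$ on $\T$ has no negative Fourier modes. The spectral measure of $f$ is carried by the functions
\begin{equation}\label{eq-mob}
\varphi(u)=\varphi_0+\frac{\varphi_1u}{1-qu},\qquad0\le q<1.
\end{equation}
No such function is a product of three or more non-monomial elements of $\V$.
\end{lem}

\begin{proof}
Write $x_{n+2}$ in blocks $A,B,C,D$, with $D$ of size $2\times2$. Almost surely $\|D\|<1$. For $g\in U(2)$,
\[
(x(1_n\oplus g))_n=A-Bg(1+Dg)^{-1}C.
\]
With $M=Ce_je_i^*B$, this gives
\[
f(x(1_n\oplus g))=A_{ij}+\sum_{l\ge1}\frac{(-1)^l}l\,\frac d{d\varepsilon}\Big|_{\varepsilon=0}\tr\big((D+\varepsilon M)g\big)^l.
\]
Only non-negative powers of the entries of $g$ occur. This proves the first assertion. By \eqref{eq-TA}, it also shows that $\varphi_l=0$ for $l<0$, almost everywhere for the spectral measure.

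For $l\ge2$, the function $\tr g^l$ is the difference of the characters of $GL(2)$ with highest weights $(l,0)$ and $(l-1,1)$. So the representations $(l,l)$, $l\ge2$, do not occur in the expansion. The coefficient of the character $(l,l)$ in $\det\varphi(g)$ is $\varphi_l^2-\varphi_{l-1}\varphi_{l+1}\ge0$. It therefore vanishes almost everywhere for every $l\ge2$. This gives \eqref{eq-mob}.

In $\C\setminus\{0\}$, the zeros of elements of $\V$ are negative and their poles are positive. So they do not cancel in a product. If a product has the form \eqref{eq-mob}, its factors have altogether at most one zero and one pole there. The product is rational, so the factors have $\gamma^\pm=0$. Hence at most two of them are not monomials.
\end{proof}

Let $\mathcal H_n$ be the space of infinite Hermitian matrices with finitely many non-zero entries that annihilate $e_1,\dots,e_n$.

\begin{lem}\label{lem-analytic}
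There is an algebra $\mathscr D$ of bounded functions, dense in $L^p(m)$ for all $p<\infty$, with the following property. Each $f\in\mathscr D$ has a level $n$ such that, for all $p,R<\infty$, the maps
\[
t\mapsto T(e^{itH})f,\qquad H\in\mathcal H_n,\quad\|H\|_2+|\tr H|\le R,
\]
extend to a common strip $|\Im t|<\eta$ as uniformly bounded holomorphic $L^p$-valued functions.
\end{lem}

\begin{proof}
Consider the functions $f=\int\psi(t)\,f^0\circ\tau_t\,dt$, where $f^0$ is an entry of $x_n$, $n\ge2$, and $\psi\in L^1(\R)$ has compactly supported Fourier transform. Let $\mathscr D$ be the unital algebra generated by these functions and their complex conjugates. It generates the $\sigma$-algebra of $\UU$, so it is dense. By conjugation and H\"older's inequality, it suffices to treat a generator $f$.

Fix an integer $M\ge1$. The function $f^M$ has level $n$. It has no negative modes for the circle of Lemma \ref{lem-entry}, and it has bounded spectrum for the flow $\tau_t$, because spectra add under multiplication. So its spectral measure is carried by functions $\varphi$ with $\varphi_l=0$ for $l<0$ and $\mu(\varphi)\le C_0$.

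For such $\varphi$ the parameters $\alpha^-,\beta^-,\gamma^-$ vanish, and $\mu=\gamma^++\sum(\alpha_i^++\beta_i^+)$. The product formula gives
\[
\log\varphi(e^y)\le\mu y+C_1y^2\qquad(|y|\le y_0),
\]
where $C_1$ and $y_0>0$ depend only on $C_0$.

Let $h_j$ be the eigenvalues of $H$. By \eqref{eq-TA} and the spectral theorem, $T(e^{itH})f^M$ extends holomorphically to the strip $2R|\Im t|<y_0$, with
\[
\|T(e^{itH})f^M\|^2=\int\prod_j\varphi(e^{-2h_j\Im t})\,\la\PP(d\varphi)f^M,f^M\ra\le e^{C_0y_0+C_1y_0^2}\|f^M\|^2.
\]
The extensions for $f$ and $f^M$ have versions that are holomorphic in $t$ for almost every $x$. On their common strip the second is the $M$-th power of the first, since this is true for real $t$. So the extension for $f$ is uniformly bounded in $L^{2M}$, and hence holomorphic with values in $L^{2M}$.
\end{proof}

\subsection{A single block}

\begin{lem}\label{lem-block}
Let $\ba_N\in U(N)^k$ tend to $\xi\in\Xi_k$. Assume that $a_{1,N}=1$ and that $a_{i,N}e_j\to e_j$ for all $i,j$. For bounded functions $f_i$ put $F_N=\prod_iT(a_{i,N})f_i$. Then:
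\begin{enumerate}
\item $\int F_N\,dm$ converges to a limit that depends only on $\xi$ and the $f_i$;
\item $\lim_{r\to\infty}\limsup_N\|(\Psi_r-\Pi_0)F_N\|=0$.
\end{enumerate}
\end{lem}

\begin{proof}
By H\"older's inequality we may take $f_i\in\mathscr D$, with a common $n$. Apply the factorization \eqref{eq-factor} to $a_{i,N}^{-1}$. Dropping the small factor changes $F_N$ by $o(1)$ in $L^2$ and does not change $\xi$. So we may assume that $a_{i,N}\in U_{>n}$.

Away from $1$, the eigenvalues of the $a_{i,N}$ converge to points of a discrete set determined by $\xi$. Choose a point of $\T\setminus\{1\}$ outside this set. Cut the circle there, and define $H_{i,N}=-\mathrm i\log a_{i,N}\in\mathcal H_n$, with $\log1=0$.

On a closed arc containing the spectra for large $N$, we have $\log u=(u-1)+(u-1)^2\psi(u)$ with $\psi$ continuous. Approximate $\psi$ uniformly by Laurent polynomials. This approximates $H_{i,N}$ in trace norm, uniformly in $N$, by Laurent polynomials in $a_{i,N}$ that vanish at $1$. Hence the trace of every non-constant monomial in $\mathbf H_N=(H_{i,N})_i$ converges, and the limit is determined by $\xi$ and the cut.

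By Lemma \ref{lem-analytic}, the functions
\[
F_N(t)=\prod_iT(e^{\mathrm itH_{i,N}})f_i
\]
are holomorphic and uniformly bounded in a strip, with values in $L^2$. We have $F_N(1)=F_N$.

The $j$-th Taylor coefficient at $0$ is $B_j(\mathbf H_N)$, where $B_j:\mathcal H_n^k\to L^2$ does not depend on $N$. The map $B_j$ is a homogeneous polynomial of degree $j$. For one factor this is seen by projecting to the isotypic components of the compact groups $U(M)$, and the general case follows from the Leibniz rule. Moreover,
\[
B_j(c\mathbf Hc^{-1})=S(c)B_j(\mathbf H)\qquad(c\in U_{>n}).
\]

We use the first fundamental theorem of invariant theory \cite{Pro}. It shows that the conjugation invariant polynomials of a given degree on $\mathcal H_n^k$ form a finite-dimensional space, spanned by products of traces of monomials. The function $\int B_j(\mathbf H)\,dm$ is such a polynomial. So all Taylor coefficients of $\int F_N(t)\,dm$ converge, and Vitali's theorem gives (1).

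The functions $\|(\Psi_r-\Pi_0)B_j(\mathbf H)\|^2$ are invariant polynomials of degree $2j$. They tend to zero pointwise as $r\to\infty$, because $\Pi=\Pi_0$. So their coefficients tend to zero, and the convergence is uniform along $(\mathbf H_N)$.

Now take any sequences $r_l,N_l\to\infty$ and any unit vectors $f'_l$. Vitali's theorem shows that $\la(\Psi_{r_l}-\Pi_0)F_{N_l}(t),f'_l\ra\to0$ at $t=1$. This is (2).
\end{proof}

Suppose now only that $\ba_N\to\xi\in\Xi_k$ and $a_{1,N}=1$. After conjugation by a Haar matrix, the condition $a_{i,N}e_j\to e_j$ holds in probability. So Lemma \ref{lem-block}(1) proves Proposition \ref{prop-orb} for $\theta=\xi\in\Xi_k$. We call $(\UU^k,\lambda_\xi)$ a \emph{block system}, and $x^1$ its \emph{leading coordinate}.

\subsection{Independence of the blocks}

\begin{lem}\label{lem-two}
In a $G$-invariant coupling of two block systems, independence of the leading coordinates implies independence of the systems.
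\end{lem}

\begin{proof}
Let $\xi,\xi'$ be the parameters and $x,x'$ the leading coordinates. By Lemma \ref{lem-recover}, the two tuples of $N\times N$ matrices tend to $\xi$ and $\xi'$ in probability. The matrix $x_N^{-1}x'_N$ is Haar distributed.

We use \eqref{eq-orb} and pass to almost surely convergent subsequences. It then suffices to consider deterministic sequences $\ba_N,\ba'_N$ as in Lemma \ref{lem-block}, and $g_N\in U(N)$ with $\tr g_N/N\to0$. Let $F_N,F'_N$ be the corresponding products, formed from bounded functions of finite level. We must prove that
\[
\la T(g_N)F'_N,(1-\Pi_0)F_N\ra\to0.
\]

Apply Lemma \ref{lem-swap} with $Q_N=\sum(a-1)^*(a-1)$, where $a$ runs over the entries of $\ba_N$ and $\ba'_N$. For each such $a$, the matrices $(c_N-1)(a-1)$ and $(a-1)(c_N-1)$ have rank at most $r$ and tend to zero in norm. Hence $\Theta(a^{-1}c_Nac_N)\to0$.

By Lemma \ref{lem-cont}, $S(c_N)F_N-F_N\to0$ in $L^2$, and the same holds for $F'_N$. Both functions have level $N$. Therefore
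\begin{align*}
|\la T(g_N)F'_N,(1-\Pi_0)F_N\ra|&=|\la T(c_Ng_Nc_N)F'_N,(1-\Pi_0)F_N\ra|+o(1)\\
&\le C\|(\Psi_r-\Pi_0)F_N\|+o(1).
\end{align*}
We conclude by Lemma \ref{lem-block}(2).
\end{proof}

\begin{cor}\label{cor-Pi}
In the $L^2$ space of a block system, $\Pi$ is the projection onto the constants.
\end{cor}

\begin{proof}
The operator $\Pi$ is a weak limit of Koopman operators and commutes with $G$. So it defines an invariant coupling of the system with itself. On functions of the leading coordinate it equals $\Pi_0$, by Proposition \ref{prop-class}. Apply Lemma \ref{lem-two}.
\end{proof}

The next proof compares the spectral type of a function with that of a tensor product, and reduces three factors to four. Both devices are familiar in the theory of joinings; see for instance \cite{Ryz}.

\begin{lem}\label{lem-many}
In a $G$-invariant coupling of block systems $\mathsf X_1,\dots,\mathsf X_r$, pairwise independence of the leading coordinates implies joint independence of the systems.
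\end{lem}

\begin{proof}
By Lemma \ref{lem-two} and induction, it suffices to prove the following for $r\ge3$: if any $r-1$ of the systems are independent, then all $r$ are.

\emph{The case $r\ge4$.} Let $x$ be the leading coordinate of $\mathsf X_1$, and let $f$ be an entry of $x_n$, $n\ge2$. Put
\[
\tilde f=\E[f\mid\mathsf X_2,\dots,\mathsf X_r].
\]
By assumption, $\tilde f$ lies in $\bigotimes_{b\ge2}L^2_0(\mathsf X_b)$, where $L_0^2$ is the space of functions with mean zero. Conditional expectation is an intertwiner. So the spectral measure of $\tilde f$ is carried by the set \eqref{eq-mob}.

The spectral measure of a tensor product of vectors is the image of the product of their spectral measures under multiplication in $\V$. By Corollary \ref{cor-Pi} and Lemma \ref{lem-entry}, the spectral projection of the set \eqref{eq-mob} therefore vanishes on $\bigotimes_{b\ge2}L_0^2(\mathsf X_b)$. Hence $\tilde f=0$.

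Couple $\mathsf X_1$ with a copy $\mathsf X_1'$, conditionally independently given the other systems, and let $x'$ be the leading coordinate of the copy. We have just shown that $\E\tr(x_n^{-1}x'_n)=0$. By Theorem \ref{thm-pos} and \eqref{eq-two}, the law of $(x,x')$ is $\int\lambda_\xi\,\kappa(d\xi)$ for a measure $\kappa$ on $\Xi\cup\{\infty\}$. Lemma \ref{lem-recover} gives
\[
\kappa(\Xi)=\lim_n\frac1n\,\E\tr(x_n^{-1}x_n')=0.
\]
So $x$ and $x'$ are independent. By Lemma \ref{lem-two}, $\mathsf X_1$ and $\mathsf X_1'$ are independent. This means that $\mathsf X_1$ is independent of $(\mathsf X_2,\dots,\mathsf X_r)$.

\emph{The case $r=3$.} Couple $(\mathsf X_2,\mathsf X_3)$ with a copy $(\mathsf X_2',\mathsf X_3')$, conditionally independently given $\mathsf X_1$. Each of these four systems is independent of $\mathsf X_1$, hence of the other pair. So any three of them are independent. By the previous case all four are, and $(\mathsf X_2,\mathsf X_3)$ is independent of $\mathsf X_1$.
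\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Proposition \ref{prop-orb}]
Let $\lambda$ be a limit point of $\lambda_N[\bg_N]$. Its marginal on a block $B$ is $\lambda_{\xi_B}$, by the case of a single block. Two coordinates from different blocks are independent, by Proposition \ref{prop-class}. Lemma \ref{lem-many} gives $\lambda=\bigotimes_B\lambda_{\xi_B}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-main}(4)]
The measure $m^{\otimes k}$ is ergodic by Theorem \ref{thm-join}. So the graph of the map carries an ergodic joining $\lambda_\theta$ of order $k+1$. The first $k$ coordinates are independent, so they lie in different blocks. The last coordinate is a function of them, so it shares a block with exactly one $x^i$. Let $\xi\in\Xi$ be the parameter of that block. For bounded $f$,
\[
f(x^{k+1})=\E[f(x^{k+1})\mid x^1,\dots,x^k]=(\A(\xi)f)(x^i).
\]
Thus $\A(\xi)$ is an isometry. By the proof of Corollary \ref{cor-main}(2), it is the Koopman operator of some $\tau_t$.
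\end{proof}

\section{The two spectra of a joining}

We prove Theorem \ref{thm-kernel}. For a continuous compactly supported $a:\R\to[-1,0]$, put
\[
F^a_N(x)=\prod_{y\in\Y_N(x)}(1+a(y)),\qquad F^a(x)=\prod_{y\in\Y(x)}(1+a(y)).
\]
Then $F_N^a\to F^a$ in $L^2(m)$, and $F^a$ has level $0$. For large $N$ we have $T(e^{it/N}1_N)F_N^a=F_N^{a(\cdot+t)}$. With Corollary \ref{cor-main}(2), this settles the case $\xi=(\varnothing,t,0)$.

\subsection{Replacing the characters}
Fix $g\in U(\infty)$ with $\rank(g-1)\ge2$ and without the eigenvalue $-1$. Then
\[
E(p)=E_g(p)=\det\big(1-(p-\tfrac12)(g-1)\big)
\]
has no real zeros, and $1/E(p)=O(p^{-2})$.

Let $\chi^\nu$ be the irreducible character of $U(N)$ with highest weight $\nu$. Put $\rho_j=\frac{N+1}2-j$ and $l_j=\nu_j+\rho_j$. Let $\varphi_\nu\in\V$ have $\gamma^\pm=0$, and let its parameters $\alpha^\pm,\beta^\pm$ be the modified Frobenius coordinates of the positive and negative parts of $\nu$, divided by $N$. The numbers $l_j/N$ that are not among the $\rho_i/N$ are $\pm(\frac12+\alpha^\pm)$. The numbers $\rho_i/N$ that are not among the $l_j/N$ are $\pm(\frac12-\beta^\pm)$. Hence
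\begin{equation}\label{eq-mult}
\det\varphi_\nu(g)=\prod_{j=1}^N\frac{E(\rho_j/N)}{E(l_j/N)}.
\end{equation}

We use two known results. In both, $\V$ has the topology of convergence of $\alpha_i^\pm$, $\beta_i^\pm$ and $\gamma^\pm+\sum(\alpha_i^\pm+\beta_i^\pm)$.
\begin{itemize}
\item If $N\to\infty$ and $\varphi_\nu\to\varphi$, then $\chi^\nu(g)/\chi^\nu(1)\to\det\varphi(g)$. See \cite{OO}.
\item Expand a character of $U(\infty)$ on $U(N)$ as $\sum P_N(\nu)\chi^\nu/\chi^\nu(1)$. The images of $P_N$ under $\nu\mapsto\varphi_\nu$ converge weakly to the measure representing the character. See \cite[\S10]{Ol2}.
\end{itemize}
By tightness, they imply that $\chi^\nu(g)/\chi^\nu(1)-\det\varphi_\nu(g)\to0$ in $P_N$-probability.

Apply this to the character proportional to $\la T(\cdot)F^b,F^b\ra$. Then use $F_N^b\to F^b$ and the Cauchy--Schwarz inequality. By \eqref{eq-TA} and \eqref{eq-two}, we get
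\begin{equation}\label{eq-sum}
\begin{split}
\int F^a(x)F^b(x')\,d\lambda_g&=\lim_N\int F^a_N\cdot T(g)F_N^b\,dm\\
&=\lim_N\sum_\nu\det\varphi_\nu(g)\int F_N^a\chi^\nu\,dU\int F_N^b\overline{\chi^\nu}\,dU.
\end{split}
\end{equation}

\subsection{The kernel}
We use Weyl's formulas, \eqref{eq-mult} and the Cauchy--Binet identity. They show that the last sum is the integral of $F_N^a(\theta)F_N^b(\theta')$ against a complex measure of total mass one, with density proportional to
\[
\det\big[e^{-i\rho_j\theta_k}\big]\,\det\big[w(\theta_j-\theta'_k)\big]\,\det\big[e^{i\rho_j\theta'_k}\big],\qquad w(\theta)=\frac1{2\pi}\sum_{l\in\rho_1+\Z}\frac{e^{il\theta}}{E(l/N)}.
\]

The Eynard--Mehta theorem \cite{EM,BR} is an algebraic identity, so it applies to complex weights. The Gram matrix is diagonal here, with entries $2\pi/E(\rho_j/N)$. The theorem gives determinantal correlation functions with the kernel
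\begin{align*}
K_{11}(\theta,\theta')=K_{22}(\theta,\theta')&=\frac1{2\pi}\sum_{|l|<N/2}e^{il(\theta-\theta')},\\
K_{21}(\theta,\theta')&=\frac1{2\pi}\sum_{|l|<N/2}E(l/N)\,e^{il(\theta-\theta')},\\
K_{12}(\theta,\theta')&=-\frac1{2\pi}\sum_{|l|>N/2}\frac{e^{il(\theta-\theta')}}{E(l/N)},
\end{align*}
where $l\in\rho_1+\Z$.

After the substitution $\theta=\pi+y/N$, these are Riemann sums that converge to $K$ locally uniformly. By Hadamard's inequality, the Fredholm series for \eqref{eq-sum} converge to the Fredholm series of $K$. Comparing homogeneous terms in $a$ and $b$ identifies the correlation functions. This proves the theorem for $\xi=g$.

\subsection{General parameters}
Let $\xi\in\Xi$ not be of the form $(\varnothing,t,0)$. Choose $g_n\to\xi$ of the kind just considered. Then $E_{g_n}\to E_\xi$ locally uniformly, and $\|g_n-1\|_2$ is bounded below. For real $p$ with $|p|\ge\frac12$, a product over the eigenvalues of $g_n$ gives
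\[
|E_{g_n}(p)|^2=\prod_u\Big(1+(p^2-\tfrac14)|u-1|^2\Big)\ge1+(p^2-\tfrac14)\|g_n-1\|_2^2.
\]
So the entry $K(1,y;2,y')$ converges in $L^2$ as a function of $y-y'$. The other entries converge uniformly.

In each term of a correlation determinant, the factors $K(1,y;2,y')$ involve disjoint pairs of variables. Hence the determinants converge locally in $L^1$. On the other hand, each mixed factorial moment is the integral of a product $f(x)f'(x')$ with $f,f'\in L^2(m)$. By \eqref{eq-two} and the continuity of $\A$, these moments converge to those of $\lambda_\xi$. This completes the proof. \qed

\end{document}
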